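\documentclass[a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}}

\begin{document}
\begin{frontmatter}
\title{The Price of Low-Order Information in Stochastic Dominant Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lei, Singla and Mehrotra found experimentally that allocations computed from the means and variances of resource requirements are about as fair and efficient as those computed from the full distribution. We determine how far this can hold in the worst case for their objective, with fairness parameter $\beta>1$ and efficiency parameter $(1-\beta)/\beta$. There are $m$ resources and arbitrarily many users, who may be correlated. Each requirement is known within a factor $\kappa$, and the joint law of every $k$ requirements is known exactly. The feasible set is known and convex, as it is when capacity must hold on a known support. We find the best achievable ratio to the full-information optimum, up to a factor depending only on $\beta$ and a factor of two in $k$. With $\gamma=1-1/\beta$ and $m,k$ fixed, the ratio is $\Theta(\kappa^{\gamma^2})$ if $k<m$ and $\Theta(\kappa^{\gamma^3})$ if $k\ge m$. For large $\kappa$, the least $k$ that gives a bounded ratio has order $\sqrt{m\kappa^{\beta-1}}$. For fixed $\kappa$ and $k=o(\sqrt m)$, the ratio tends to an explicit constant that can be achieved from the ranges alone.
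\end{abstract}
\end{frontmatter}

\section{Introduction}
A cloud operator must often divide resources among users before knowing how much their jobs will consume. Estimating the joint distribution of all requirements is expensive, whereas a few moments are easy to collect. This paper asks how much fairness and efficiency must be lost by relying on such summaries, and how detailed they must be to keep the loss bounded.

A user's dominant share is the largest fraction of any resource that the user receives. Dominant Resource Fairness \cite{Ghodsi} applies max-min fairness to these shares, and Fairness on Dominant Shares (FDS) \cite{Joe} trades their equality against their total. Lei, Singla and Mehrotra \cite{LSM} maximize expected FDS against the worst distribution that meets given bounds on support, means and variances. Building on \cite{LM}, they analyze the error caused by discretizing the support. They assess the error caused by the missing information experimentally, and conclude that means and variances can replace the full distribution. We know of no earlier worst-case bound on this second error for FDS.

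The cost of partial information has been studied for other problems. Perakis and Roels \cite{PR} minimize regret in the newsvendor model. Agrawal et al.\ \cite{ADSY} bound the cost of ignoring correlations, relative to the distributionally robust optimum. Cristi et al.\ \cite{CRZ} show that on unbounded supports even all moments can be insufficient for chance constraints and pricing. Megow et al.\ \cite{MSV} prove limits on moment information in search. Here the support is bounded, every one-dimensional marginal is known, and the benchmark is the optimum under the true law.

Since a dominant share is a maximum, the closest mathematical antecedent is approximate inclusion--exclusion \cite{LN,KLS,BCWZ,BMTW}. That theory describes how well $k$-wise marginals determine the probability of a union of $m$ events. It accounts for one of the two terms in our bound, which vanishes once $k\ge m$. The other term comes from dependence between users and is present for every $k$.

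\subsection{Contributions}
We take $\beta>1$ and $\lambda=(1-\beta)/\beta$, the family used in the experiments of \cite{LSM}, and write $\gamma=1-1/\beta$. Suppose that requirements are known within a factor $\kappa$, the feasible set is known and convex, and the number of users is unrestricted. We show that every rule based on $k$-wise marginals, even a randomized one, can be worse than the full-information optimum by a constant multiple of
\begin{equation}\label{eq:main}
\left[\,1+\kappa^{\beta-1}\eps(m,k)+\left(\frac{m\,\kappa^{\beta-1}}{m+k^2}\right)^{\gamma}\,\right]^{\gamma/\beta},
\end{equation}
where $\eps(m,k)$ is the error of approximate inclusion--exclusion. The bound applies in particular to rules based on mixed moments of degree at most $k$. We also give a rule that achieves \eqref{eq:main} from $2k$-wise marginals, up to a factor depending only on $\beta$.

We then consider mean--variance ambiguity sets directly, again with a known convex feasible set. Suppose the means are known, the coefficients of variation are at most $s\le1$, and no requirement falls below half its mean. The best ratio is then between $0.4$ and $4$ times $(1+s\sqrt m)^{\gamma^2}$. For independent users and almost-sure capacity constraints, we determine the ratio at order $k$ within a factor of $4$. Chance constraints with confidence below one can raise it to order $\kappa^\gamma$, even with two independent users.

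Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:alg} gives the matching rule. Section~\ref{sec:compare} compares alternative models, and Section~\ref{sec:concl} lists the remaining gaps. Proofs are in the appendix.

\section{Proposed Model}\label{sec:model}
There are $d$ users and $m$ resources, each scaled to capacity one. A job of user $j$ needs a random amount $\eta_{ij}$ of resource $i$. Let $\xi=(\eta_{ij})$ and $\mu_j=\max_i\eta_{ij}$, and let $x_j\ge0$ be the number of divisible jobs given to user $j$. We assume that $\xi$ lies in a known box
\begin{equation}\label{eq:box}
a_{ij}\le\eta_{ij}\le\kappa a_{ij},\qquad a_{ij}\ge0,\quad \max_i a_{ij}>0\ \ \forall j.
\end{equation}
Fix $\beta>1$ and set
\[
q=\beta-1,\qquad\alpha=1/\beta,\qquad\gamma=1-\alpha=q\alpha,\qquad R=\kappa^q.
\]
With $\lambda=(1-\beta)/\beta$, the objective in \cite[Eq.~(4)]{LSM} is $F(x,\xi)=-\big(\sum_j(\mu_jx_j)^{-q}\big)^{\alpha}$.

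Let $Z_j=\mu_j^{-q}$. Then $Z_j\in[b_j,Rb_j]$, where $b_j=(\kappa\max_ia_{ij})^{-q}$. For a law $\PP$ of $\xi$ and $w\in\mathbb{R}^d_+$, define
\[
G_\PP(w)=\big(\E_\PP[(w\cdot Z)^\alpha]\big)^\beta,\qquad
C_\PP(x)=-\E_\PP[F(x,\xi)]=G_\PP(x^{-q})^\alpha.
\]
Powers of vectors are taken coordinatewise, and $C_\PP(x)=\infty$ if some $x_j=0$. The aim is to minimize the cost $C_\PP$.

We use two standard facts. First, $G_\PP$ is positively homogeneous and, by the reverse Minkowski inequality, concave. Second, $x\mapsto(\sum_jz_jx_j^{-q})^\alpha$ is convex for $z\ge0$, because sums and positive powers of log-convex functions are log-convex.

\subsection{Order-$k$ Information and Its Price}
\begin{definition}
\textit{For $k\ge1$, an order-$k$ ambiguity set is a nonempty set $\cP$ consisting of all laws on the box \eqref{eq:box} with prescribed marginals on every set of at most $k$ of the $md$ entries.}
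\end{definition}

Order $1$ fixes all means and variances, and order $2$ also fixes all covariances. Let $\cX\subset\mathbb{R}^d_+$ be a compact feasible set containing a strictly positive point.

\begin{definition}
\textit{The price of $(\cP,\cX)$ is
\[
\inf_{x}\ \sup_{\PP\in\cP}\ \frac{\E_x[C_\PP(x)]}{\min_{x'\in\cX}C_\PP(x')},
\]
where $x$ ranges over random allocations in $\cX$. For given $\kappa$ and $\beta$, let $\Pi(m,k)$ be the supremum of the price over all $d$, all boxes \eqref{eq:box}, all order-$k$ ambiguity sets, and all convex $\cX$.}
\end{definition}

The main example of $\cX$ is the polytope of allocations that respect capacity on a known support. This corresponds to confidence level $\theta=1$, the level at which \cite{LSM} compares partial and full information. Since $C_\PP(tx)=t^{-\gamma}C_\PP(x)$, a cost ratio of $\Pi$ is offset by multiplying all capacities by $\Pi^{1/\gamma}$.

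\head{Independent Users.} Suppose the columns of $\xi$ are known to be independent. For $\theta\in(0,1]$, the set
\[
\cX_\theta=\Big\{x\ge0:\ \mathrm{Prob}\Big(\sum_j\eta_{ij}x_j\le1\Big)\ge\theta\ \ \forall i\Big\}
\]
is then determined by the one-dimensional marginals. It is compact, and it is convex if $\theta=1$. Let $\Pi^{\rm ind}_\theta(m,k)$ be the supremum of the price when $\cX=\cX_\theta$ and $\cP$ is restricted to laws with independent columns. Note that $\Pi(m,k)\ge\Pi_1^{\rm ind}(m,k)$.

\subsection{What Marginals Reveal About a Maximum}
\begin{definition}\label{def:eps}
\textit{For $k\ge0$, let $\eps(m,k)$ be the maximum of $P^1(0)$ over pairs of laws $P^0,P^1$ on $\{0,1\}^m$ that agree on every set of at most $k$ coordinates and satisfy $P^0(0)=0$.}
\end{definition}

By averaging, the maximum is attained by permutation-invariant laws. Clearly $\eps(m,0)=1$, and $\eps(m,k)=0$ for $k\ge m$. The following facts are known \cite{LN,BMTW}. Short proofs are included in \ref{app:eps}.

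\begin{proposition}\label{prop:eps}
\emph{(a)} If laws $P,Q$ on $\{0,1\}^m$ agree on every set of at most $k$ coordinates, then $1-P(0)\ge(1-\eps(m,k))(1-Q(0))$.

\noindent\emph{(b)} $\eps(m,1)=1-1/m$, and $\eps(m,k)\le m/(k+1)^2$.

\noindent\emph{(c)} If $k<m$, then $\eps(m,k)\ge\mathrm{Prob}(|X_m|>k)$, where $X_m$ is a sum of $m$ independent uniform signs.
\end{proposition}

\section{Lower Bounds on the Price of Information}\label{sec:lower}
A good allocation gives extra jobs to users whose dominant shares would otherwise be small. We describe two ways of hiding who these users are. In both, every requirement takes only the values $1$ and $\kappa$, and all laws in the construction have the same feasible set. The loss is therefore not caused by caution about capacity. Proofs are in \ref{app:lower}.

\head{Dependence Within a User.} For $\tau\ge1$, define
\[
S_\beta(\tau)=\max_{0\le f\le1}\frac{\big(1+f(\tau^\beta-1)\big)^{1/\beta}}{1+f(\tau-1)}.
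\]
This is Specht's ratio for power means \cite{Specht}. Taking $f=1/\tau$ shows that $S_\beta(\tau)\ge\tau^\gamma/2$.

\begin{proposition}\label{prop:within}
Let $\tau=(1+(R-1)\eps(m,k))^{\alpha}$. Then $\Pi^{\rm ind}_\theta(m,k)\ge S_\beta(\tau)$ for every $\theta\in(0,1]$.
\end{proposition}

\head{Dependence Between Users.} Proposition~\ref{prop:within} says nothing when $k\ge m$, since each user's law is then known. In the second construction, one hidden group of users is regularly disadvantaged. Its effect on all low-order marginals is cancelled by rare events that affect every group at once. The concave power in $F$ makes these events cheap, so an informed allocator can ignore them.

\begin{proposition}\label{prop:between}
For all $m,k\ge1$,
\[
\Pi(m,k)\ge10^{-5}\left(\frac{Rm}{m+k^2}\right)^{\alpha\gamma^2}.
\]
\end{proposition}

Together, the two propositions give the bound \eqref{eq:main}.

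\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all $m,k\ge1$, $\kappa\ge1$ and $\beta>1$,
\[
\Pi(m,k)\ge c_0\,\rho(m,k)^{\alpha\gamma},\qquad\text{where}\quad
\rho(m,k)=1+R\,\eps(m,k)+\left(\frac{Rm}{m+k^2}\right)^{\gamma}.
\]
\end{theorem}

\section{A Concave Envelope Algorithm}\label{sec:alg}
We now show that Theorem~\ref{thm:lower} is tight up to a constant and a factor of two in $k$. Proofs are in \ref{app:alg}.

\begin{definition}
\textit{A $\rho$-envelope of $\cP$ is a continuous, concave, positively homogeneous function $G_*$ on $\mathbb{R}^d_+$ such that $G_\PP\le G_*\le\rho\,G_\PP$ for all $\PP\in\cP$.}
\end{definition}

\begin{proposition}\label{prop:env}
Let $G_*$ be a $\rho$-envelope, and let $\hat x$ minimize $G_*(x^{-q})$ over $\cX$. For every $\PP\in\cP$, the ratio $C_\PP(\hat x)/\min_\cX C_\PP$ is at most $\rho^\alpha$. If $\cX$ is convex, it is also at most $2\rho^{\alpha\gamma}$.
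\end{proposition}

Algorithm~\ref{alg} builds a constant multiple of an envelope. It starts from the objective under any consistent law and adds a concave penalty for events that the marginals cannot resolve. Our concern is information, and we make no claim about running time.

\begin{algorithm}[ht]
\caption{The Concave Envelope Algorithm}\label{alg}
{\bf Initialize:} Choose an integer $0\le k'\le k$ and set $\eps'=\eps(m,k')$. Let $L\ge0$ be the largest integer such that
\[
4^{-L}\ge\max\left\{\eps',\ \frac{64m}{64m+(k-k')^2}\right\},
\]
and let $h(u)=\min\{u,\,4^{-\gamma L}u^\alpha\}$.\\
{\bf Step 1:} Choose any $\QQ\in\cP$. Set $\Gamma_\QQ(0)=0$, and for $w\ne0$ set
\[
U(w)=\frac{w\cdot Z-w\cdot b}{R\,w\cdot b},\qquad
\Gamma_\QQ(w)=G_\QQ(w)+(w\cdot b)\big(1+R\eps'+R\,\E_\QQ[h(U(w))]\big).
\]
{\bf Step 2:} Return a minimizer $\hat x$ of $\Gamma_\QQ(x^{-q})$ over $\cX$.
\end{algorithm}

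\begin{theorem}\label{thm:upper}
There is a constant $K_\beta$, depending only on $\beta$, with the following property. For every order-$k$ ambiguity set $\cP$, every convex $\cX$ and every $\PP\in\cP$, the output of Algorithm~\ref{alg} satisfies
\[
\frac{C_\PP(\hat x)}{\min_\cX C_\PP}\le K_\beta\left[1+R\,\eps(m,k')+\left(\frac{Rm}{m+(k-k')^2}\right)^{\gamma}\right]^{\alpha\gamma}.
\]
In particular, $\Pi(m,2k)\le K_\beta\,\rho(m,k)^{\alpha\gamma}$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\beta>1$.

\noindent\emph{(a)} For fixed $m,k$ and $\kappa\to\infty$, the price $\Pi(m,k)$ is $\Theta(\kappa^{\gamma^2})$ if $k<m$ and $\Theta(\kappa^{\gamma^3})$ if $k\ge m$.

\noindent\emph{(b)} If $k\ge2m$, then $\Pi(m,k)=\Theta\big((1+Rm/k^2)^{\alpha\gamma^2}\big)$, uniformly in $m$, $k$ and $\kappa$.

\noindent\emph{(c)} If $k\ge\sqrt{mR}$, then $\Pi(m,k)\le9K_\beta$. Conversely, $\Pi(m,k)\le\Lambda$ implies $m+k^2\ge(c_0/\Lambda)^{\beta/\gamma^2}mR$.
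\end{corollary}

\section{Comparison of Information Models}\label{sec:compare}
\subsection{Alternative Models}
Proofs for this section are in \ref{app:alt}.

\head{Range-Only Model.} This rule solves the deterministic FDS problem $\min_{x\in\cX}\sum_jb_jx_j^{-q}$. When the support is the box \eqref{eq:box}, it is the worst-case robust model of \cite{LSM} without discretization.

\begin{proposition}\label{prop:range}
If $\cX$ is convex, the range-only rule has ratio at most $S_\beta(\kappa^\gamma)$ under every law on the box. For fixed $\kappa$ and $\beta$, if $m\to\infty$ and $k=o(\sqrt m)$, then $\Pi(m,k)\to S_\beta(\kappa^\gamma)$.
\end{proposition}

Thus information of order $o(\sqrt m)$ has asymptotically no worst-case value beyond the ranges.

\head{Mean--Variance Model.} Consider ambiguity sets defined by exact means $u_{ij}$, variance bounds $(su_{ij})^2$, and a bounded support on which $\eta_{ij}\ge u_{ij}/2$. Let $\Pi^{\rm mv}(m,s)$ be the supremum of their price over all $d$ and all convex $\cX$, with no restriction on $\kappa$.

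\begin{proposition}\label{prop:mv}
For $0\le s\le1$,
\[
0.4\,(1+s\sqrt m)^{\gamma^2}\le\Pi^{\rm mv}(m,s)\le4\,(1+s\sqrt m)^{\gamma^2}.
\]
\end{proposition}

For fixed $\beta$, means and variances therefore give a bounded ratio in this model exactly when $s=O(1/\sqrt m)$.

\head{Independent Users and Chance Constraints.} Independence removes the last term of $\rho(m,k)$. A nonconvex chance constraint, on the other hand, can increase the exponent.

\begin{proposition}\label{prop:ind}
Let $\tau=(1+(R-1)\eps(m,k))^\alpha$.

\noindent\emph{(a)} $\tau^\gamma/2\le\Pi^{\rm ind}_1(m,k)\le2\tau^\gamma$, and $\Pi^{\rm ind}_\theta(m,k)\le\tau$ for all $\theta\in(0,1]$.

\noindent\emph{(b)} If $\theta<1$ and $m\ge1/(1-\theta)$, then $\theta\kappa^\gamma/4\le\Pi_\theta^{\rm ind}(m,1)\le\kappa^\gamma$. The lower bound holds with two users.
\end{proposition}

For $k<m$, it is known that $ce^{-Ck^2/m}\le\eps(m,k)\le Ce^{-ck^2/m}$ with absolute constants $c,C>0$ \cite{BCWZ,BMTW}. For fixed $\beta$ and large $\kappa$, independent users therefore need order $\Theta(\min\{m,\sqrt{m\log\kappa}\})$ for a bounded ratio. By Corollary~\ref{cor}(c), correlated users need an order that is polynomial in $\kappa$.

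\subsection{Numerical Values}
The comparison in \cite{LSM} uses $\beta=2$, $m=4$ and $\theta=1$. For $\beta=2$, the growth rates $\kappa^\gamma$, $\kappa^{\gamma^2}$ and $\kappa^{\gamma^3}$ are $\kappa^{1/2}$, $\kappa^{1/4}$ and $\kappa^{1/8}$, and $S_2(\tau)=(\tau+1)/(2\sqrt\tau)$.

Table~\ref{tab} evaluates Propositions~\ref{prop:within} and~\ref{prop:range}. With narrow ranges the price is small, which agrees with the reported experiments. Its worst-case value, however, is almost the same with and without the moments.

\begin{table}[ht]
\centering
\caption{Bounds on $\Pi(4,1)$ for $\beta=2$, rounded outward.}\label{tab}
\begin{tabular}{|l|ccc|}
\hline
$\kappa$&4&16&100\\
\hline
Lower bound, all one-dimensional marginals known&1.043&1.202&1.642\\
Upper bound, only the ranges used&1.061&1.250&1.740\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
For expected FDS with $\beta>1$ and $\lambda=(1-\beta)/\beta$, no fixed order of moments gives a guarantee that is independent of the ranges. Dependence among one user's requirements and dependence between users each cause a loss. On a known convex feasible set, these two losses account for the whole price.

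Three gaps remain. Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor of two in $k$. Theorem~\ref{thm:upper} uses $k$-wise marginals, so the price of moments of degree $k$ alone may be larger than our lower bound. Finally, for $\theta<1$ we have not determined the price for general $k$ or for correlated users.

\appendix
\section{Known Facts on Inclusion--Exclusion}\label{app:eps}
For $n\ge1$, define the Fej\'er polynomial $\varphi_n$, of degree $n-1$, by $\varphi_n(\sin^2\vartheta)=(\sin n\vartheta/(n\sin\vartheta))^2$. Then
\begin{equation}\label{eq:fejer}
\varphi_n(0)=1,\qquad0\le\varphi_n(t)\le\min\{1,1/(n^2t)\}\quad\text{for }0<t\le1.
\end{equation}
Moreover, $\varphi_n(t)=\prod_{i=1}^{n-1}(1-t/t_i)$, where $t_i=\sin^2(i\pi/n)$ and $\sum_i1/t_i=(n^2-1)/3$. We write $|Y|$ for the number of ones in $Y\in\{0,1\}^m$.

\head{Proof of Proposition~\ref{prop:eps}.}
(a) We may assume $P(0)>Q(0)$. Remove mass $Q(0)$ at the origin from both laws and renormalize. Definition~\ref{def:eps} gives $P(0)-Q(0)\le\eps(m,k)(1-Q(0))$.

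(b) Let $P^0$ be uniform on the unit vectors. Let $P^1$ put mass $1/m$ on the all-ones vector and the rest on $0$. This pair shows $\eps(m,1)\ge1-1/m$. Conversely, $P^0(0)=0$ forces $\E|Y|\ge1$ under both laws, so $1-P^1(0)\ge1/m$. For general $k$, \eqref{eq:fejer} gives
\[
P^1(0)\le\E_{P^1}\varphi_{k+1}(|Y|/m)=\E_{P^0}\varphi_{k+1}(|Y|/m)\le m/(k+1)^2.
\]

(c) This is the construction of \cite{BMTW}. Let $r=\lfloor(m-k-1)/2\rfloor$, $V=\sum_{i\le r}\binom mi$, and
\[
\psi(Y)=(-1)^{|Y|}\Big(\sum_{|S|\le r}(-1)^{\sum_{i\in S}Y_i}\Big)^2.
\]
Every Fourier character in $\psi$ involves at least $m-2r>k$ coordinates. Hence the normalized positive and negative parts of $\psi$ agree on every $k$ coordinates. Since $\psi(0)=V^2$ and $\sum_Y|\psi(Y)|=2^mV$, their masses at $0$ are $2V/2^m=\mathrm{Prob}(|X_m|>k)$ and $0$. \hfill$\square$

\section{Proofs of the Lower Bounds}\label{app:lower}
In this appendix, each user draws a vector $Y\in\{0,1\}^m$ and has requirements $1+(\kappa-1)Y_i$. We multiply every $Z_j$ by $R$, which changes no cost ratio. Then $Z_j=R$ if the user's vector is $0$, and $Z_j=1$ otherwise.

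\subsection{Dependence Within a User}
\head{Proof of Proposition~\ref{prop:within}.}
Let $P^0,P^1$ be permutation-invariant laws attaining $\eps(m,k)$. Give each user a type in $\{0,1\}$, and let the users draw independently from the laws of their types. All type vectors give the same order-$k$ marginals. Given the types, $z_j:=\E Z_j$ equals $1$ for type $0$ and $\tau^\beta$ for type $1$.

We first describe $\cX_\theta$ as $d\to\infty$. If $\theta=1$, it is the simplex $\sum_jx_j\le T$ with $T=1/\kappa$. If $\theta<1$, let $T=1/\E\eta_{11}$. Every feasible $x$ has $\sum_jx_j\le1$, so the set $I=\{j:x_j\le d^{-1/2}\}$ has at least $d-\sqrt d$ elements. The load of $I$ on a resource has variance at most $\kappa^2d^{-1/2}$. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:budget}
\sum_{j\in I}x_j\le T+o(1)
\end{equation}
uniformly over $\cX_\theta$. This also holds when $\theta=1$. In the other direction, Chebyshev's inequality shows that allocations with $\max_jx_j=O(1/d)$ and total $T'=T(1-d^{-1/4})$ are feasible for large $d$.

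Now draw the types independently, with probability $f$ for type $1$. Under this mixture the $Z_j$ are i.i.d.\ with mean $1+f(\tau^\beta-1)$. Fix a feasible $x$ and drop the users outside $I$, which lowers the cost. The remaining expected cost is symmetric and convex, so equalizing the $x_j$ on $I$ does not increase it. By \eqref{eq:budget} and the law of large numbers, every feasible $x$ has average cost at least
\[
(1-o(1))\,d\,T^{-\gamma}\big(1+f(\tau^\beta-1)\big)^\alpha,
\]
uniformly in $x$. The same bound follows for random allocations.

An allocator who knows the types can choose $x_j=T'z_j^\alpha/\sum_lz_l^\alpha$. By Jensen's inequality, this costs at most $(\sum_jz_jx_j^{-q})^\alpha=(T')^{-\gamma}\sum_jz_j^\alpha$. Its average over the types is $d\,(T')^{-\gamma}(1+f(\tau-1))$. A ratio guaranteed for every type vector also bounds the ratio of these averages. Let $d\to\infty$ and maximize over $f$. \hfill$\square$

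\subsection{Dependence Between Users}
Mixtures with matching moments are a standard tool for statistical lower bounds (see, e.g., \cite{WY}). We need $n$ such mixtures whose rare events have a total weight that does not grow with $n$. The first step is a weighted Markov-type inequality in dual form.

\begin{lemma}\label{lem:coef}
For integers $1\le l\le D$, there is a signed measure $\sigma_l$ on $[0,1]$ such that
\[
\int t^i\,d\sigma_l=\one\{i=l\}\quad(0\le i\le D),\qquad\int(1+D^2t)\,d|\sigma_l|\le164\,D^{2l}.
\]
\end{lemma}

\noindent\textit{Proof.}
Let $p$ have degree at most $D$, with $|p(t)|\le1+D^2t$ on $[0,1]$. By \eqref{eq:fejer}, $(p\varphi_D)(\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $4D$ that is bounded by $2$ for real $\vartheta$. By the maximum principle, it is bounded by $2e^{4D|\mathrm{Im}\,\vartheta|}$ for complex $\vartheta$.

If $t=\sin^2\vartheta$ is complex and $|t|\le D^{-2}$, then $|\mathrm{Im}\,\vartheta|\le|\sin\vartheta|\le1/D$. The product formula gives $|\varphi_D(t)|\ge1-|t|\sum_i1/t_i\ge2/3$. Thus $|p|\le3e^4<164$ on this disc. By Cauchy's estimate, the coefficient of $t^l$ in $p$ has absolute value at most $164D^{2l}$.

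By the Hahn--Banach theorem, this coefficient functional extends with the same norm to $C[0,1]$ under $\|p\|=\max_t|p(t)|/(1+D^2t)$. The Riesz representation theorem gives $\sigma_l$. \hfill$\square$

\begin{lemma}\label{lem:mix}
Let $n,D\ge1$ be integers and $0<\delta\le1/(1000D^2)$. There are nonnegative measures $\nu_1,\dots,\nu_n$ on $[0,1]^n$, of a common mass $\bar\nu\le1$, with
\[
\int(1+D^2\|u\|_\infty)\,d\nu_g(u)\le1000\,\delta D^2,
\]
such that the probability laws
\[
\mathcal{L}_g=\tfrac12[\delta e_g]+\tfrac12\nu_g+\tfrac12(1-\bar\nu)[0],\qquad g=1,\dots,n,
\]
have the same moments of total degree at most $D$. Here $[u]$ is the point mass at $u$ and $e_g$ is the $g$th unit vector. Permuting the coordinates permutes the laws $\mathcal{L}_g$ accordingly.
\end{lemma}

\noindent\textit{Proof.}
Let $\ell_l(y)$ be $(2l+1)\binom{2l}{l}$ times the Legendre polynomial of degree $l$ evaluated at $2y-1$. Then $\int_0^1y^i\ell_l(y)\,dy=\one\{i=l\}$ for $0\le i\le l$. Also $|\ell_l|\le(2l+1)\binom{2l}l\le6^l$ on $[0,1]$. Hence
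\begin{equation}\label{eq:nu}
\sum_{l=1}^D\delta^l\Big(6^l\,|\sigma_l|(dt)-\ell_l(y_g)\,\sigma_l(dt)\Big)\,dy
\end{equation}
is a nonnegative measure on pairs $(t,y)\in[0,1]\times[0,1]^n$. Let $\nu_g$ be its image under $u=ty$.

The $t$-marginal of \eqref{eq:nu} is $\sum_l(6\delta)^l|\sigma_l|$, which does not depend on $g$. Since $\|u\|_\infty\le t$, Lemma~\ref{lem:coef} bounds the stated integral by $164\sum_{l\ge1}(6\delta D^2)^l\le1000\,\delta D^2\le1$.

Consider a monomial $u^\omega$ of total degree $i$, where $1\le i\le D$. The terms of \eqref{eq:nu} containing $|\sigma_l|$ contribute an amount independent of $g$. Among the other terms, integration in $t$ leaves only $l=i$. Integration in $y_g$ then gives zero unless $\omega_g=i$. These terms therefore contribute $-\delta^i\one\{\omega=ie_g\}$, which cancels the value of the monomial at $\delta e_g$. The symmetry is clear from \eqref{eq:nu}. \hfill$\square$

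\head{Proof of Proposition~\ref{prop:between}.}
Let $k_0=\lfloor\sqrt m/2\rfloor$, and let $P^0,P^1$ be permutation-invariant laws attaining $\eps_0=\eps(m,k_0)$. Proposition~\ref{prop:eps}(c) and the Paley--Zygmund inequality give $\eps_0\ge\mathrm{Prob}(X_m^2>m/4)\ge3/16$. Set
\[
D=\lceil2k/\sqrt m\,\rceil,\qquad M=\frac R{D^2}\ge\frac{Rm}{5(m+k^2)}.
\]
If $M\le1$, the claim follows from $\Pi\ge1$. Otherwise, apply Lemma~\ref{lem:mix} with
\[
n=\lceil M^{\alpha\gamma}\rceil,\qquad\delta=\frac{M^{-\alpha}}{1000D^2},\qquad\text{so that}\quad R\delta=\frac{M^\gamma}{1000}\le n^\beta.
\]

\emph{The laws.} There are $n$ groups of $N$ users, so $d=nN$. Under $\PP_g$, first draw $u$ from $\mathcal{L}_g$. Each user in each group $g'$ then draws $Y$ independently from $(1-u_{g'})P^0+u_{g'}P^1$. This is a form of the block composition used in approximate degree lower bounds (see, e.g., \cite{BT}).

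Fix at most $k$ entries of $\xi$ and values for them. Given $u$, the probability of these values is a product of affine functions of $u$, one for each user. The factor is constant for a user who contributes at most $k_0$ entries. The product thus has degree at most $k/(k_0+1)\le D$. By Lemma~\ref{lem:mix}, all the $\PP_g$ lie in one order-$k$ ambiguity set.

Under each $\PP_g$, there is a positive probability that all users need $\kappa$ units of resource $1$ simultaneously. The almost surely feasible set is therefore the simplex $\sum_jx_j\le1/\kappa$. By homogeneity, we rescale it to $\sum_jx_j\le d$.

\emph{Cost without knowing $g$.} The function $n^{-1}\sum_gC_{\PP_g}$ is convex and nonincreasing. It is invariant under permutations of the groups and of the users within a group. It is thus minimized at $x=(1,\dots,1)$. With probability at least $1/2$ we have $u=\delta e_g$. On this event, $d^{-1}\sum_jZ_j$ converges to $1+(R-1)\eps_0\delta/n\ge R\eps_0\delta/n$ as $N\to\infty$. Hence every random allocation has, for some $g$, expected cost at least
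\[
(\tfrac12-o(1))\,d^\alpha(R\eps_0\delta/n)^\alpha.
\]

\emph{Cost when $g$ is known.} Give $n/2$ jobs to each user in group $g$ and $1/2$ to every other user. This is feasible. We bound the cost conditional on $u$ by Jensen's inequality. At $u=\delta e_g$, it is at most
\[
\big(2^q(d+Nn^{-q}R\delta)\big)^\alpha=\big(2^qd\,(1+R\delta n^{-\beta})\big)^\alpha\le2d^\alpha.
\]
At any $u$, it is at most $2d^\alpha(1+R\|u\|_\infty)^\alpha$. This equals $2d^\alpha$ at $u=0$, and it never exceeds $2d^\alpha M^\alpha(1+D^2\|u\|_\infty)$. By Lemma~\ref{lem:mix}, its integral against $\nu_g$ is at most $2d^\alpha$. The total cost is therefore at most $3d^\alpha$.

Let $N\to\infty$. Since $n\le2M^{\alpha\gamma}$ and $\gamma-\alpha\gamma=\gamma^2$,
\[
\Pi(m,k)\ge\frac16\left(\frac{\eps_0M^{\gamma^2}}{2000}\right)^{\alpha}\ge\frac{M^{\alpha\gamma^2}}{64000}.
\]
The claim follows because $5^{\alpha\gamma^2}\le5^{4/27}<1.3$. \hfill$\square$

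\head{Proof of Theorem~\ref{thm:lower}.}
Write $\eps=\eps(m,k)$. Either $1+R\eps$ or $(Rm/(m+k^2))^\gamma$ is at least $\rho(m,k)/2$. In the first case, use Proposition~\ref{prop:within} with $\theta=1$, together with $S_\beta(\tau)\ge\tau^\gamma/2$ and $1+(R-1)\eps\ge(1+R\eps)/2$. In the second case, use Proposition~\ref{prop:between}. \hfill$\square$

\section{Analysis of the Concave Envelope Algorithm}\label{app:alg}
\head{Proof of Proposition~\ref{prop:env}.}
Since $G_*(w)\ge G_\PP(w)\ge w\cdot b$, the minimizers below exist and are strictly positive. Let $x'$ minimize $C_\PP$, and put $w=\hat x^{-q}$ and $w'=(x')^{-q}$. Then
\begin{equation}\label{eq:chain}
G_\PP(w)\le G_*(w)\le G_*(w')\le\rho\,G_\PP(w'),
\end{equation}
which proves the first claim.

Now let $\cX$ be convex, and let $p$ be a supergradient of $G_*$ at $w$. By homogeneity, $G_*(z)\le p\cdot z$ for all $z\ge0$, with equality at $w$. In particular, $p\ge0$, and $\hat x$ minimizes $p\cdot x^{-q}$ over $\cX$. Put $t_j=x_j'/\hat x_j$. Differentiating at $\hat x$ toward $x'$ gives
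\[
\sum_jp_jw_jt_j\le\sum_jp_jw_j=G_*(w).
\]

Let $T=\rho^\alpha$. Write $w=w^++w^-$, where $w^+$ keeps the coordinates with $t_j>T$. The last display and \eqref{eq:chain} give
\[
G_\PP(w^+)\le p\cdot w^+\le G_*(w)/T\le\rho^\gamma G_\PP(w').
\]
Also $w^-\le T^qw'=\rho^\gamma w'$, so $G_\PP(w^-)\le\rho^\gamma G_\PP(w')$. Since $t\mapsto t^\alpha$ is subadditive,
\[
C_\PP(\hat x)\le G_\PP(w^+)^\alpha+G_\PP(w^-)^\alpha\le2\rho^{\alpha\gamma}C_\PP(x').\tag*{$\square$}
\]

The next lemma shows that the marginals approximately determine the penalty in Algorithm~\ref{alg}. Its recursion is a polynomial version of an idea of H{\o}yer, Mosca and de Wolf \cite{HMW}, who alternate amplification with error reduction to avoid a logarithmic loss. Let $B=(1-4^{-\alpha})^{-1}+(1-4^{-\gamma})^{-1}$.

\begin{lemma}\label{lem:h}
For all $\PP,\QQ\in\cP$ and all nonzero $w\ge0$,
\[
\E_\PP[h(U(w))]\le8B\big(\E_\QQ[h(U(w))]+\eps'\big).
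\]
\end{lemma}

\noindent\textit{Proof.}
Say that a function of $\xi$ has \emph{order} at most $e$ if it is a finite sum of bounded measurable functions, each depending on at most $e$ entries. The order of a product is at most the sum of the orders. A function of order at most $k$ has the same mean under $\PP$ and $\QQ$.

Normalize $w\cdot b=1$ and write $U=U(w)$. Let $Y^{jt}=(\one\{\eta_{ij}\ge t^{-1/q}\})_{i\le m}$, so that $Y^{jt}=0$ exactly when $Z_j>t$. For a function $f$ on $\{0,1\}^m$, define
\[
\langle f\rangle=\frac1R\sum_jw_j\int_{b_j}^{Rb_j}f(Y^{jt})\,dt.
\]
Then $\langle1\rangle\le1$ and $U=\langle\one_{\{0\}}\rangle$. Expanding $f$ in monomials shows that $\langle f\rangle$ has order at most $\deg f$.

\emph{Step 1: amplification.} Let $v(Y)=\varphi_{\lceil4\sqrt m\rceil}(|Y|/m)$. Its degree is at most $4\sqrt m$. By \eqref{eq:fejer}, $v(0)=1$ and $0\le v\le1/16$ elsewhere. Thus $V_s=\langle v^{s+1}\rangle$ is nonincreasing in $s\ge0$, and
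\[
U\le V_s\le\min\{1,\ U+16^{-s-1}\}.
\]
Define $W_0=1$ and $W_{s+1}=4W_s(1-W_sV_s)$. Using $4t(1-t)\le1$ and $V_{s+1}\le V_s$, induction gives
\begin{equation}\label{eq:Wup}
0\le W_s\le4^s,\qquad W_sU\le W_sV_s\le1.
\end{equation}
If $4^sU\le1$, then
\begin{equation}\label{eq:Wlow}
\frac{W_s}{4^s}=\prod_{i<s}(1-W_iV_i)\ge1-\sum_{i<s}4^i(U+16^{-i-1})\ge1-\frac13-\frac1{12}>\frac12.
\end{equation}
The order $e_s$ of $W_s$ satisfies $e_0=0$ and $e_{s+1}\le2e_s+4\sqrt m\,(s+1)$. Hence $e_s\le4\sqrt m\,(2^{s+1}-s-2)\le8\sqrt m\,(2^s-1)$. The choice of $L$ gives $(k-k')^2\ge64m(4^L-1)$, so $e_s\le k-k'$ for $s\le L$.

\emph{Step 2: approximation of $h$.} Let $W=4^{-\gamma L}\sum_{s=0}^L4^{-\alpha s}W_s$, which has order at most $k-k'$. We claim that
\begin{equation}\label{eq:W}
0\le W\le B,\qquad h(U)/8\le WU\le B\,h(U).
\end{equation}
The bounds on $W$ follow from \eqref{eq:Wup}, and they give $WU\le BU$. For $U>0$, splitting the sum at $4^sU=1$ gives $\sum_s4^{-\alpha s}\min\{4^sU,1\}\le BU^\alpha$. Together with \eqref{eq:Wup}, this proves $WU\le Bh(U)$.

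For the lower bound, take the largest $s\in\{0,\dots,L\}$ with $4^sU\le1$. By \eqref{eq:Wlow}, $WU\ge4^{\gamma(s-L)}U/2$. If $s=L$, the right side is $U/2$. Otherwise $4^s>1/(4U)$, and the right side is at least $4^{-\gamma L}U^\alpha/8$. This proves \eqref{eq:W}.

\emph{Step 3: change of law.} Fix $j$ and $t$. Consider the images under $Y^{jt}$ of the nonnegative measures $W\,d\PP$ and $W\,d\QQ$. Since $W$ has order at most $k-k'$, these images have the same total mass and agree on every set of at most $k'$ coordinates. Their mass is at most $B$, so Proposition~\ref{prop:eps}(a) gives
\[
\E_\PP[W\one\{Y^{jt}=0\}]\le\E_\QQ[W\one\{Y^{jt}=0\}]+B\eps'.
\]
Integrating over $(j,t)$ with the weights of $\langle\cdot\rangle$ gives $\E_\PP[WU]\le\E_\QQ[WU]+B\eps'$. The lemma follows from \eqref{eq:W}. \hfill$\square$

\head{Proof of Theorem~\ref{thm:upper}.}
The function $\ell(w)=(w\cdot b)U(w)$ is linear and nonnegative. Therefore
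\[
(w\cdot b)\,h(U(w))=\min\{\ell(w),\ 4^{-\gamma L}\ell(w)^\alpha(w\cdot b)^\gamma\}
\]
is concave. It follows that $\Gamma_\QQ$ is continuous, concave and positively homogeneous.

Fix $w$ with $w\cdot b=1$, and put $r=(R4^{-L})^\gamma$. Then $Rh(U)=\min\{RU,\ r(RU)^\alpha\}$. For any $\PP\in\cP$, write
\[
A_\PP=\E_\PP(1+RU)^\alpha\ge1,\qquad J_\PP=1+R\eps'+R\,\E_\PP h(U).
\]
Thus $G_\PP=A_\PP^\beta$ and $\Gamma_\PP=A_\PP^\beta+J_\PP$. Since $R\,\E_\PP h(U)\le rA_\PP$ and $A_\PP\ge1$,
\begin{equation}\label{eq:self}
G_\PP\le\Gamma_\PP\le(2+R\eps'+r)\,G_\PP.
\end{equation}

We next compare two laws $\PP,\QQ\in\cP$. Lemma~\ref{lem:h} gives $J_\PP\le9BJ_\QQ$. Whichever term attains the minimum in $Rh(U)$, we have
\[
(1+RU)^\alpha\le(1+Rh(U))^\alpha+Rh(U)/r.
\]
Moreover, $4^{-L}\ge\eps'$ implies $R\eps'/r\le(R\eps')^\alpha\le J_\QQ^\alpha$. Jensen's inequality and Lemma~\ref{lem:h} now give
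\[
A_\PP\le J_\PP^\alpha+8B\,(A_\QQ+R\eps'/r)\le17BJ_\QQ^\alpha+8BA_\QQ\le25B\,\Gamma_\QQ^\alpha.
\]
Consequently $\Gamma_\PP\le K\Gamma_\QQ$ with $K=2(25B)^\beta$, and the same holds with the two laws exchanged. By \eqref{eq:self} and homogeneity, $K\Gamma_\QQ$ is a $K^2(2+R\eps'+r)$-envelope of $\cP$.

Finally, the maximality of $L$ gives
\[
r\le4(1+R\eps')+256\left(\frac{Rm}{m+(k-k')^2}\right)^\gamma.
\]
Proposition~\ref{prop:env} yields the stated bound. For the last assertion, apply it at order $2k$ with $k'=k$. \hfill$\square$

\head{Proof of Corollary~\ref{cor}.}
All lower bounds follow from Theorem~\ref{thm:lower}, using $R^\alpha=\kappa^\gamma$ and the fact that $\eps(m,k)>0$ for $k<m$. For the upper bounds in (a), take $k'=k$ in Theorem~\ref{thm:upper}. For (b) and (c), take $k'=\lfloor k/2\rfloor$. Then $k-k'\ge k/2$ and $\eps(m,k')\le4m/k^2$, and $\eps(m,k')=0$ if $k\ge2m$. \hfill$\square$

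\section{Proofs for the Alternative Models}\label{app:alt}
\head{Proof of Proposition~\ref{prop:range}.}
Let $\hat x$ be the range-only allocation, and let $\pi$ be the probability vector proportional to $(b_j\hat x_j^{-q})_j$. For a positive $x'\in\cX$, put $t_j=x_j'/\hat x_j$. Optimality of $\hat x$ gives $\sum_j\pi_jt_j\le1$.

Fix a realization, and let $z_j=Z_j/b_j\in[1,R]$ and $\tau=\kappa^\gamma$. By H\"older's inequality,
\[
\sum_j\pi_jz_j^\alpha=\sum_j(\pi_jz_jt_j^{-q})^\alpha(\pi_jt_j)^\gamma\le\Big(\sum_j\pi_jz_jt_j^{-q}\Big)^\alpha.
\]
Write the left side as $1+f(\tau-1)$ with $f\in[0,1]$. Convexity of $y\mapsto y^\beta$ on $[1,\tau]$ gives $\sum_j\pi_jz_j\le1+f(\tau^\beta-1)$. Hence $-F(\hat x,\xi)\le-S_\beta(\tau)F(x',\xi)$ for every $\xi$, which proves the upper bound.

If $k=o(\sqrt m)$, then $\eps(m,k)\to1$ by Proposition~\ref{prop:eps}(c) and the central limit theorem. Proposition~\ref{prop:within} and the continuity of $S_\beta$ give the matching lower bound. \hfill$\square$

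\head{Proof of Proposition~\ref{prop:mv}.}
Let $u_j=\max_iu_{ij}$. Then $\mu_j\ge u_j/2$, and
\[
\E\mu_j\le u_j+\Big(\sum_i\mathrm{var}(\eta_{ij})\Big)^{1/2}\le u_j(1+s\sqrt m).
\]
The function $\mu\mapsto(\sum_jw_j\mu_j^{-q})^\alpha$ is convex, so $G_\PP(w)\ge\sum_jw_j(\E\mu_j)^{-q}$. Thus $\sum_jw_j(u_j/2)^{-q}$ is a $(2+2s\sqrt m)^q$-envelope. Proposition~\ref{prop:env} gives the upper bound.

The lower bound is trivial for $m=1$. For $m\ge2$, run the proof of Proposition~\ref{prop:within} with $\theta=1$, $\kappa=1+s\sqrt m$, and the pair from the proof of Proposition~\ref{prop:eps}(b). Every requirement is at least $1$, has mean $1+s/\sqrt m\le2$, and has variance at most $s^2$. The laws are therefore admissible. Since $\eps(m,1)\ge1/2$ and $\alpha\gamma\le1/4$, the price is at least $\frac12(R/2)^{\alpha\gamma}\ge0.4\,\kappa^{\gamma^2}$. \hfill$\square$

\head{Proof of Proposition~\ref{prop:ind}.}
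(a) The lower bound follows from Proposition~\ref{prop:within}. For the upper bounds, let $\eps=\eps(m,k)$ and $H_j(t)=\inf_{\PP\in\cP}\PP(Z_j\le t)$. This function is nondecreasing and upper semicontinuous, so it is the distribution function of a variable $Z_j^*\in[b_j,Rb_j]$. Take the $Z_j^*$ independent, and set $G_*(w)=(\E(w\cdot Z^*)^\alpha)^\beta$. Stochastic dominance gives $G_\PP\le G_*$.

The event $\{Z_j\le t\}$ is a union of $m$ events, each depending on one entry. Proposition~\ref{prop:eps}(a) therefore gives $H_j(t)\ge(1-\eps)\PP(Z_j\le t)$ for every $\PP\in\cP$. Let $\Delta_j$ equal $R$ with probability $\eps$ and $1$ otherwise, independently of everything else. For $t<Rb_j$, we have $\mathrm{Prob}(\Delta_jZ_j\le t)=(1-\eps)\PP(Z_j\le t)$. Hence $\Delta_jZ_j$ stochastically dominates $Z_j^*$. Jensen's inequality, conditional on $Z$, gives
\[
G_*\le(1+(R-1)\eps)\,G_\PP=\tau^\beta G_\PP.
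\]
Both upper bounds now follow from Proposition~\ref{prop:env}.

(b) The upper bound follows from (a). For the lower bound, use requirements $1+(\kappa-1)Y_i$. A type-$1$ user has $Y=0$ with probability $\theta$ and the all-ones vector otherwise. A type-$0$ user draws from a mixture of a uniform unit vector and the all-ones vector, chosen so that $\E Y_i=1-\theta$. This is possible because $1/m\le1-\theta$. Take two independent users, one of each type, in uniformly random order.

On a given resource, both users need only one unit with probability $\theta^2<\theta$. Every feasible allocation therefore has $\min\{x_1,x_2\}\le1/\kappa$. With probability at least $\theta/2$, the type-$1$ user then has dominant share at most $1/\kappa$. The average cost is thus at least $\theta\kappa^\gamma/2$.

An informed allocator gives $1/2$ to the type-$1$ user and $1/(2\kappa)$ to the other. Capacity holds whenever the type-$1$ user has $Y=0$, so this allocation is feasible. Both dominant shares are always at least $1/2$, so its cost is at most $(2\cdot2^q)^\alpha=2$. \hfill$\square$

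\end{document}
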